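# Limits of Sparsity for Exact Closure Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression on time-delayed features can recover a closure model exactly only if the closure has few terms. This work determines how many terms are needed, up to a constant factor in the exponent when the resolved state is small. We consider forward Euler discretizations of polynomial systems of degree $d\ge2$ with $N$ states, of which $Q\le N-8$ are resolved. For almost every such system, every exact polynomial, rational or implicit closure contains at least $d^{(N-Q)^2/(64Q)}$ monomials, however long its memory. Rational closures attain an exponent of the same order when $Q\le N/\log_2N$. For $Q=1$ and memory $p\ge N-2$, the sparsest implicit closure of almost every system has $d^{\Theta(N^2+N^3/(p+3-N))}$ monomials, so the shortest memory is far from the sparsest. An explicit quadratic system with 41 states and 61 monomials requires more than $2^{100}$ terms at every memory length. All results concern exact identities, not approximate models.

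## 1. Introduction

Reduced order models retain a few states of a large dynamical system and represent the remaining states through a closure. Since the discarded states act with a delay, a closure generally depends on the history of the retained ones. Many full order models have only a few polynomial terms, which motivates sparse regression [4] and its extension to rational functions [14]. These methods can recover a closure exactly only if sparsity survives the elimination of the unresolved states.

Pan and Duraisamy [17] proposed to learn an evolution equation for the closure from monomials in delayed resolved states and delayed closure terms. For systems with *dual linear closure*, they proved that a finite memory gives an exact model, and this model has few terms. Their polynomial regression also succeeded on the Van der Pol and Duffing systems. It failed on the Lorenz system, for which they suggested rational models. This leaves open whether rational models, higher degrees or longer memory can restore sparsity in general.

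The goal of this work is to quantify what these remedies can achieve. For fixed degree $d$ and a fixed number $Q$ of resolved states, the number of terms in a dual linear closure grows at most linearly with the dimension $N$. If the unresolved dynamics remain linear but the resolved equation is a general polynomial, it grows at least exponentially for almost every system. For almost every unrestricted polynomial system, the optimum over all memory lengths is $d^{\Theta(N^2)}$. With one resolved state, the dependence on the memory length is determined as well.

Related theory has largely addressed the number of delays, for instance in linear models [13, 18]. Clemente et al. [5] showed that a coordinate of a rational system with symbolic initial data satisfies a rational recurrence of order at most $N+N^3\log(Nd)$. The closest result on the size of the eliminated equation is that of Mukhina and Pogudin [15]. They bound the Newton polytope of the minimal differential equation for one coordinate of a polynomial system, and show that the bound is attained in many generic cases. Such a result does not exclude sparse multiples of that equation, or sparse equations of higher order. Lower bounds for *all* polynomials in an ideal are known in other settings, notably for matrices of bounded rank [7]. To our knowledge, no superpolynomial bound valid at every memory length was available for closures.

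Several existing ideas enter the proofs. The dimension arguments belong to the partial derivative method [16], and the use of a generic shift and an extremal monomial follows work on polynomial identity testing [1, 8]. The singular limits are in the spirit of anti-integrability [2]. Section 5 also uses spaces of lowest-order terms [6, 11] and the extremal set pairs of Bollobás [3]. The main new ingredients are two families of systems whose delay windows force every exact relation to vanish to a very high order.

The problem is stated in Section 2 and reduced to the construction of examples in Section 3. Lower bounds for arbitrary memory and for short memory are proved in Sections 4 and 5. Upper bounds follow in Section 6, and conclusions in Section 7.

## 2. Description of the sparse closure problem

Fix $d\ge2$, $1\le Q<N$ and $\Delta t>0$. Let $F:\mathbb R^N\to\mathbb R^N$ be polynomial of degree at most $d$, and consider

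$$x(n+1)=P(x(n)),\qquad P(x)=x+\Delta t\,F(x).$$

Every polynomial map $P$ of degree at most $d$ arises in this way. *Almost every system* refers to Lebesgue measure on the coefficients.

Partition $x=(\hat x,\tilde x)$ with resolved state $\hat x\in\mathbb R^Q$, and partition $F$ and $P$ likewise. As in [17], the closure term is $\delta=\hat F(\hat x,\tilde x)-\hat F(\hat x,0)$. In terms of the truncated map $\phi=\hat P(\cdot,0)$,

$$\Delta t\,\delta(n)=\hat x(n+1)-\phi(\hat x(n)).\tag{2.1}$$

**Definition 2.1 (Exact closure).** An *exact closure with memory $p$* for component $j$ is a polynomial identity

$$R\big(\hat x(0),\delta(0),\dots,\hat x(p),\delta(p);\ \delta_j(p+1)\big)=0$$

that holds for every initial state, such that the derivative of $R$ in its last argument is nonzero for some initial state. The closure is *rational* if $R$ has degree one in that argument, and is *implicit* in general. Let $S(p)$ be the least number of monomials in an exact closure with memory $p$ for any component, with $S(p)=\infty$ if there is none.

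It is equivalent to require the identity on a set of initial states of positive measure. No bound is placed on the degree of $R$. The polynomial model of [17] is the case $R=\delta_j(p+1)-\delta_j(p)-\Delta t\,G_j$, so an exact $G_j$ has at least $S(p)-2$ nonzero coefficients.

**Definition 2.2 (Linear and dual linear closure, after [17]).** A system has *linear closure* if $\tilde F=H(\hat x)+A_{22}\tilde x$, with no condition on $\hat F$. It has *dual linear closure* if, in addition, $\delta=A_{12}\tilde x$.

In the dual linear case, apply the Cayley–Hamilton theorem to $I+\Delta tA_{22}$. It expresses $\delta_j(N-Q)$ linearly through the $N-Q$ preceding values of $\delta_j$ and $H(\hat x)$. This is the compact memory of [17], and it gives

$$S(N-Q-1)\le1+(N-Q)\left(1+\binom{Q+d}{d}\right).\tag{2.2}$$

The question is how far (2.2) extends.

## 3. Framework of delay relations

Write $y=\hat x$. A *window* of length $L$ is a vector $Y=(y(0),\dots,y(L-1))\in\mathbb C^{QL}$. A *relation* of a system is a polynomial in $Y$ that vanishes on the windows of all its trajectories. Polynomial identities extend from real to complex initial states, so complex trajectories may be used throughout.

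Substituting (2.1) into an exact closure with memory $p$ gives a relation of length $L=p+3$. This relation is a nonzero polynomial, because $y(p+2)$ enters only through $\delta_j(p+1)$ and the corresponding derivative is not identically zero. Each monomial of the closure becomes a feature of the following kind.

**Definition 3.1 (Separable feature).** A *separable feature* is a product $\prod_{n=0}^{L-2}g_n(y(n),y(n+1))$ of arbitrary polynomials in consecutive resolved states.

### 3.1. From examples to almost every system

**Lemma 3.2.** *Let $\mathcal C$ be the class of all systems, or of all systems with linear closure, for given $N,Q,d$. Fix $p$ and $t$. Suppose that, for every real $\phi$ and every space $U$ spanned by fewer than $t$ separable features of length $p+3$, some system in $\mathcal C$ with truncated map $\phi$ has no nonzero relation in $U$. Complex coefficients are allowed in this system. Then $S(p)\ge t$ for almost every system in $\mathcal C$.*

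*Proof.* Fix $\phi$ and a set of fewer than $t$ monomials in the arguments of Definition 2.1. After the substitution (2.1), their span $U$ depends on the system only through $\phi$.

Evaluation along trajectories is a linear map from $U$ to the polynomials in $x(0)$. Its matrix is polynomial in the remaining coefficients of the system. By assumption, a minor of size $\dim U$ is not the zero polynomial. The map is therefore injective for almost all real values of those coefficients.

The systems having a closure on the given monomials form a semialgebraic set, which is null by Fubini's theorem. There are countably many sets of monomials. ∎

### 3.2. Collapsing grids

Both constructions below produce grids of windows that collapse in a limit.

**Lemma 3.3.** *Let holomorphic functions $R_\sigma$ converge uniformly to $R$ near $0\in\mathbb C^q$, along a sequence $\sigma\to0$. Suppose that $R_\sigma$ vanishes on $A_\sigma^q$, where $A_\sigma\subset\mathbb C$ consists of $K$ points that tend to $0$. Then every monomial in the Taylor series of $R$ has an exponent at least $K$.*

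*Proof.* Let $0\le\alpha_i<K$ for all $i$, and let $\pi_i$ be a monic polynomial of degree $\alpha_i+1$ with distinct roots in $A_\sigma$. By the residue theorem, the integral of $R_\sigma(\zeta)/\prod_i\pi_i(\zeta_i)$ over a fixed small torus is zero for small $\sigma$. Its limit is $(2\pi\mathrm i)^q$ times the coefficient of $\zeta^\alpha$ in $R$. ∎

## 4. Results – Arbitrary memory

### 4.1. Problem description

Let $k\ge1$ and $M\ge1$. The unresolved state consists of vectors $w_1,\dots,w_k\in\mathbb C^Q$ and the coefficients of two polynomials $\ell(X)$ and $v(X)$, with $\deg\ell<M$ and $\deg v<3M$. Let $\Gamma$ be a linear map from such polynomials $v$ to $\mathbb C^Q$, with first component $v\mapsto v(0)$. Denoting the next state by $^+$ and taking powers componentwise, define

$$\begin{aligned}
y_j^+&=\phi_j(y)+\ell\big(\tfrac{j-1}{Q}\big)\,w_{k,j}\qquad(1\le j\le Q),\\
w_1^+&=(y-\Gamma v)^d,\qquad w_{i+1}^+=w_i^d\quad(1\le i<k),\\
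\ell^+(X)&=\ell(X+1),\qquad v^+(X)=v(X+1).
\end{aligned}\tag{4.1}$$

Put $K=d^k$. We also allow $k=0$. In that case there are no $w_i$, the vector $w_k$ in the first line is replaced by $(y-\Gamma v)^{d-1}$, and $K=d-1$.

The system has degree at most $d$, dimension $(k+1)Q+4M$, and truncated map $\phi$. For $k=0$ it has linear closure.

The polynomial $v$ generates a reference signal. Let $\eta(X)$ be any vector of $Q$ polynomials of degree less than $3M$, with $\deg\eta_1=3M-1$. Take $v=\eta_1$ initially. Its shifts $v(\cdot+n)$, $0\le n<3M$, form a basis, so $\Gamma$ can be defined by

$$\Gamma\,v(\cdot+n)=\eta(n).\tag{4.2}$$

Both sides have degree less than $3M$ in $n$, so (4.2) holds for all $n$. When $Q=1$, the map $\Gamma$ does not depend on $\eta$.

Index the coordinates of a window by $\nu=(n,j)$, and set

$$z_\nu=y_j(n)-\eta_j(n),\qquad\tau_\nu=n+k+\tfrac{j-1}{Q},\qquad b_\nu=y_j(n+k+1)-\phi_j(y(n+k)).$$

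The nodes $\tau_\nu$ are distinct. A sequence $y(0),\dots,y(L+k)$ comes from a trajectory with initial polynomials $\ell,v$ whenever

$$b_\nu=\ell(\tau_\nu)\,z_\nu^K\quad(0\le n<L),\qquad\ell\big(n+\tfrac{j-1}{Q}\big)\ne0\quad(0\le n<k),\tag{4.3}$$

for all $j$. Indeed, $w_k(n)=w_{k-n}(0)^{d^n}$ for $n<k$, so the second condition allows the first $k$ steps to be matched by choosing the $w_i(0)$. The first condition gives the remaining steps.

### 4.2. Vanishing at the reference signal

**Lemma 4.1.** *Assume (4.2) and $QL\ge M$. Assume also that every component of $\eta(n+1)-\phi(\eta(n))$ is nonzero for $0\le n<L+k$. If a relation $R$ of (4.1) is expanded in the variables $z_\nu$, then each of its monomials has at least $M$ exponents that are at least $K$.*

*Proof.* Let $I$ be any set of $M-1$ window coordinates, and let $J$ be its complement. It suffices to show that each monomial has an exponent at least $K$ in $J$.

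Set $y(n)=\eta(n)$ for $L\le n\le L+k$. Each $b_\nu$ is then a polynomial in $z$ that is nonzero at $z=0$. Fix small nonzero values of $z_\mu$ for $\mu\in I$.

Let $\pi(X)=\prod_{\mu\in I}(X-\tau_\mu)$. Let $\Lambda(X;z_J)$ be the polynomial of degree less than $M-1$ taking the value $b_\mu/z_\mu^K$ at $\tau_\mu$ for each $\mu\in I$, with $\Lambda=0$ if $I$ is empty. For small $\sigma\ne0$, choose

$$\ell=\pi/\sigma+\Lambda.$$

The equations in (4.3) indexed by $I$ now hold. The inequalities hold for small $(z_J,\sigma)$, because $\pi$ has no root in $[0,k)$. The remaining equations read

$$z_\nu^K\,h_\nu(z_J,\sigma)=\sigma,\qquad h_\nu=\frac{\pi(\tau_\nu)+\sigma\Lambda(\tau_\nu;z_J)}{b_\nu},\qquad\nu\in J.$$

Each $h_\nu$ is holomorphic and nonzero near the origin. Thus $\zeta_\nu=z_\nu h_\nu^{1/K}$ and $\sigma$ form local holomorphic coordinates. In these coordinates, $R$ vanishes whenever $\zeta_\nu^K=\sigma\ne0$ for all $\nu\in J$.

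By Lemma 3.3, at $\sigma=0$ the germ of $R$ lies in the ideal generated by the $\zeta_\nu^K$. This is also the ideal generated by the $z_\nu^K$, $\nu\in J$. Hence the coefficient of $z_J^\alpha$ vanishes whenever all $\alpha_\nu<K$. That coefficient is a polynomial in $z_I$ and vanishes on an open set, so it is zero. ∎

A short sum of separable features cannot vanish in this way at a generic reference signal.

**Proposition 4.2.** *Let $g_1,\dots,g_t$ be separable features of any length, with $t<(K+1)^M$. For every $\phi$, there is a $\Gamma$ such that their span contains no nonzero relation of (4.1).*

*Proof.* Lengthen the window if necessary, so that $QL\ge M$. Let $I$ be a set of $M$ window coordinates. Write $g_i=g_i'g_i''$, where $g_i'$ collects the factors involving a time that occurs in $I$. Together, the $g_i'$ depend on at most $3M$ times. The $g_i''$ do not depend on the coordinates in $I$.

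The matrix $(\partial^\alpha g_i')$, with $\alpha\in\{0,\dots,K\}^I$, has $t$ rows and more than $t$ columns. It therefore has a nonzero kernel vector $(c_{I,\alpha})_\alpha$ whose entries are polynomials in the states at those times. Multiplying by $g_i''$ gives

$$\sum_\alpha c_{I,\alpha}\,\partial^\alpha g_i=0,\qquad1\le i\le t.\tag{4.4}$$

The values of $\eta$ at any $3M$ times can be prescribed freely. Hence each nonzero $c_{I,\alpha}$, evaluated on $\eta$, is a nonzero polynomial in the coefficients of $\eta$. The same is true of each component of $\eta(n+1)-\phi(\eta(n))$. Choose $\eta$ with $\deg\eta_1=3M-1$ so that none of these finitely many quantities vanishes, taking all sets $I$ and all $n<L+k$ into account. Define $\Gamma$ by (4.2).

Suppose that $R$ is a nonzero relation in the span, and let $z^e$ be its lexicographically smallest monomial. By Lemma 4.1, $e_\nu\ge K$ on some set $I$ of $M$ coordinates. For this $I$, each nonzero $c_{I,\alpha}$ has a nonzero constant term in $z$. The smallest monomial of $c_{I,\alpha}\partial^\alpha R$ is therefore $z^{e-\alpha}$. These monomials are distinct, so the smallest of them cannot cancel. This contradicts (4.4). ∎

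### 4.3. Lower bounds on the number of terms

**Theorem 4.3.** *The following bounds hold simultaneously for all $p\ge0$.*

1. *If $k,M\ge1$ and $(k+1)Q+4M\le N$, then $S(p)\ge(d^k+1)^M$ for almost every system.*
2. *If $N-Q\ge4$, then $S(p)\ge d^{\lfloor(N-Q)/4\rfloor}$ for almost every system, and also for almost every system with linear closure.*
3. *If $N-Q\ge8$, then $S(p)\ge d^{(N-Q)^2/(64Q)}$ for almost every system.*

*Proof.* Pad (4.1) to dimension $N$ with unresolved states satisfying $x_i^+=0$. Proposition 4.2 and Lemma 3.2 give part 1, and with $k=0$ they give part 2. A countable union of null sets handles all $p$.

For part 3 with $N\ge3Q$, take $k=\lfloor(N-Q)/(2Q)\rfloor$ and $M=\lfloor(N-Q)/8\rfloor$, and use $\lfloor a\rfloor\ge a/2$ for $a\ge1$. If $N<3Q$, the claimed exponent is less than $(N-Q)/32$, so part 2 applies. ∎

Part 2 shows that (2.2) fails exponentially in the larger of the two classes considered in [17].

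For $Q=1$, there is no choice of $\Gamma$ to make, and Proposition 4.2 applies to a single system. With $d=2$, $\phi=0$ and forward differences as coordinates for $\ell$ and $v$, it reads

$$y^+=\ell_0w_k,\quad w_1^+=(y-v_0)^2,\quad w_{i+1}^+=w_i^2,\quad\ell_i^+=\ell_i+\ell_{i+1},\quad v_i^+=v_i+v_{i+1},\tag{4.5}$$

where $\ell_M=v_{3M}=0$.

**Corollary 4.4.** *For $k,M\ge1$, every exact closure of (4.5), with any memory, has at least $(2^k+1)^M$ terms. This remains true if each term may be a product over time of arbitrary polynomials in $(\hat x(n),\delta(n))$.*

As an example, $k=20$ and $M=5$ give a map with 41 states and 61 monomials, whose closures need more than $2^{100}$ terms. Changing the polynomial basis at each delay does not help, even if the basis is adapted to the system.

## 5. Results – Short memory

Let $Q=1$ and $s=p+3-N$. Then $s-1$ is the surplus of equations over unknowns counted in [17, Section 3.1].

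For $s\le0$, almost no system has an exact closure. To see this, apply Lemma 3.2 to $y^+=\phi(y)+\tilde x_1$, $\tilde x_i^+=\tilde x_{i+1}$, $\tilde x_{N-1}^+=0$, whose windows of length at most $N$ are arbitrary. For small positive $s$, closures exist but are much larger than Theorem 4.3 indicates.

### 5.1. Problem description

Let $2\le q<m$, $k\ge2q-1$ and $N=m+k+1$. In this section, put

$$L=N-1+q,\qquad B=\lfloor(k+1)/q\rfloor-1,\qquad K=d^{\,qB(B+1)/2}.$$

Let $f(w)=w+w^d$, and write $f^{\circ i}$ for its $i$th iterate. For parameters $c\in\mathbb C^m$, $\beta\in\mathbb C^B$ and $\varepsilon\ne0$, define

$$\begin{aligned}
u_i^+&=u_{i+1}\quad(0\le i<m-1),&u_{m-1}^+&=f(w_1)/\varepsilon,\\
w_i^+&=f(w_{i+1})\quad(1\le i<k),&w_k^+&=\varepsilon\Big(\sum_{r=0}^{m-1}c_ru_r+\sum_{b=1}^B\beta_bw_{bq}\Big),\\
y^+&=\phi(y)-\phi(u_0)+u_1.
\end{aligned}\tag{5.1}$$

Using $u_1-\phi(0)$ as an unresolved coordinate in place of $u_1$ makes the truncated map equal to $\phi$. Only trajectories in the invariant set $y=u_0$ are needed. Define the residuals

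$$\lambda_j^c(Y)=y(N-1+j)-\sum_{r=0}^{m-1}c_r\,y(j+r),\qquad0\le j<q.$$

Together with $y(0),\dots,y(N-2)$, they are linear coordinates on $\mathbb C^L$.

**Lemma 5.1.** *Let $U$ be a finite-dimensional space of polynomials on $\mathbb C^L$ that contains a nonzero relation of (5.1) for every $c,\beta,\varepsilon$. Then, for every $c$, it contains a nonzero element of the ideal generated by $(\lambda_0^c)^K,\dots,(\lambda_{q-1}^c)^K$.*

*Proof.* Under $f$, the quantity $\xi=-w^{d-1}$ is mapped to $\xi(1-\xi)^{d-1}$. Critical points have $\xi=1/d$, so along their orbits $\xi$ stays in $(0,1)$. No critical orbit reaches $0$, and $f^{\circ i}$ therefore has $d^i$ distinct roots. For generic $\beta$, the set

$$A=\Big\{\sum_{b=1}^B\beta_b\rho_b:\ f^{\circ bq}(\rho_b)=0\Big\}$$

has exactly $K$ elements. Fix such a $\beta$.

Along trajectories with $y=u_0$,

$$\begin{aligned}
y(i)&=u_i(0)\quad(0\le i<m),\qquad y(m-1+i)=f^{\circ i}(w_i(0))/\varepsilon\quad(1\le i\le k),\\
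y(N-1+j)&=\frac1\varepsilon f^{\circ k}\Big(\varepsilon\sum_rc_r\,y(j+r)+\varepsilon\sum_b\beta_bf^{\circ j}(w_{bq+j}(0))\Big)\quad(0\le j<q).
\end{aligned}$$

Prescribe $y(0),\dots,y(N-2)$ and let $\varepsilon\to0$. Each $w_i(0)$ can be chosen to tend to any root of $f^{\circ i}$. The indices $bq+j$ are distinct and at most $k$. Hence the limits of $f^{\circ j}(w_{bq+j}(0))$ can be chosen independently among the roots of $f^{\circ bq}$. Since $f^{\circ k}(w)=w+O(w^2)$, induction on $j$ shows that every $Y$ with $\lambda^c(Y)\in A^q$ is a limit of windows.

Normalize the relations in $U$ and pass to a convergent subsequence. The limit is nonzero and vanishes whenever $\lambda^c(Y)\in A^q$. Now replace $\beta$ by $\sigma\beta$, and hence $A$ by $\sigma A$. Take a second normalized limit as $\sigma\to0$, and apply Lemma 3.3 in the variables $\lambda^c$. ∎

### 5.2. Dimension of the feature space

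**Proposition 5.2.** *Under the hypothesis of Lemma 5.1, $\dim U\ge\binom{K+m-q}{m-q}$.*

*Proof.* For $\eta\in\mathbb C^L$, let $U_i$ be the space of degree-$i$ parts of $R(\eta+z)$, where $R\in U$ vanishes to order at least $i$ at $\eta$. Then $\dim U=\sum_i\dim U_i$. Choose $\eta$ generically, so that the linear conditions for vanishing to each order have maximal rank.

First, differentiation maps $U_i$ into $U_{i-1}$. This generic property is known [11], and the argument is short. By constancy of rank, an element $R$ with degree-$i$ part $h$ extends to a holomorphic family $R_{\eta'}\in U$ vanishing to order at least $i$ at $\eta'$. Its derivative with respect to $\eta'$ in a direction $e$, taken at $\eta'=\eta$, lies in $U$ and has the expansion $-\partial_eh(z)+O(|z|^i)$.

Next, put $\mu=m-q$. For generic $\eta$, the $q\times m$ Hankel matrix $(\eta(j+r))$ has rank $q$. Thus

$$\mathcal A=\{c:\lambda^c(\eta)=0\}$$

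is an affine space of dimension $\mu$. For $c\in\mathcal A$, take the polynomial given by Lemma 5.1. Its lowest homogeneous part at $\eta$ lies in the same homogeneous ideal. Use the coordinates $z(0),\dots,z(N-2),\lambda^c(z)$, and differentiate according to a monomial of maximal degree in the first $N-1$ of them. The result is a nonzero form in $\lambda^c(z)$ alone, of degree at least $K$. Further differentiation gives such a form in $U_K$.

The condition that $h\in U_K$ be constant along $\ker\lambda^c$ is linear in $h$, with coefficients polynomial in $c$. It has a nonzero solution for every $c\in\mathcal A$. By Cramer's rule, it has a solution $h_c$ that is polynomial in $c\in\mathcal A$ and not identically zero.

Let $e(X)=(1,X,\dots,X^{L-1})$ and $\chi_c(X)=X^{N-1}-\sum_rc_rX^r$. Since the vectors $e(X)$ span $\mathbb C^L$, the polynomial

$$\Psi(c;X_1,\dots,X_K)=\partial_{e(X_1)}\cdots\partial_{e(X_K)}h_c$$

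is not identically zero. It vanishes if some $X_i$ is a root of $\chi_c$, because then $e(X_i)\in\ker\lambda^c$.

The differences of the polynomials $\chi_c$, $c\in\mathcal A$, form a space of dimension $\mu$. For generic $a\in\mathbb C^\mu$, there is therefore a unique $c(a)\in\mathcal A$ such that $\chi_{c(a)}$ vanishes at $a_1,\dots,a_\mu$. The rational map $a\mapsto c(a)$ has finite fibers, so its image is Zariski dense in $\mathcal A$. Consequently, $\Psi(c(a);X_1,\dots,X_K)$ is not identically zero.

Choose a generic set $Z$ of $K+\mu$ complex numbers. To each subset $E\subset Z$ of size $\mu$, associate the form $h_{c(E)}\in U_K$ and the functional $\prod_{X\in Z\setminus E}\partial_{e(X)}$. This functional is nonzero on $h_{c(E)}$. It vanishes on $h_{c(E')}$ for $E'\ne E$, because $E'$ meets $Z\setminus E$. The $\binom{K+\mu}{\mu}$ forms are therefore independent. ∎

**Theorem 5.3.** *Let $Q=1$ and $N\ge9$. For almost every system and every $p$ with $s=p+3-N\ge1$,*

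$$\log_dS(p)\ge\frac1{1400}\Big(N^2+\frac{N^3}{s}\Big).$$

*Proof.* Put $q=s+1\le2s$. If $q>N/8$, then $N^2+N^3/s<17N^2$. Theorem 4.3 gives $\log_dS(p)\ge(N-1)^2/64\ge N^2/81$, which suffices.

If $q\le N/8$, then $N\ge16$. Take $m=\lceil N/2\rceil$ and $k=\lfloor N/2\rfloor-1$, so that $L=p+3$. Lemma 3.2 and Proposition 5.2 give $S(p)\ge\binom{K+\mu}{\mu}\ge(K/\mu)^\mu$, where $3N/8\le\mu\le N/2$. Since $B+1=\lfloor N/(2q)\rfloor\ge4$,

$$\log_dK\ge\frac q2\cdot\frac35\cdot\frac45\Big(\frac N{2q}\Big)^2=\frac{3N^2}{50q}\ge\frac{12N}{25}.$$

Thus $\sqrt K\ge2^{6N/25}\ge N/2\ge\mu$, and

$$\log_dS(p)\ge\frac\mu2\log_dK\ge\frac{9N^3}{1600s}.$$

The claim follows because $N^2\le N^3/s$ in this range. ∎

## 6. Results – Matching upper bounds

### 6.1. Implicit closures

The first bound is the classical dimension count for algebraic dependence.

**Proposition 6.1.** *Let $Q=1$ and $s=p+3-N\ge1$. For almost every system, $\log_dS(p)\le5N^2+N^3/s$.*

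*Proof.* Put $s_0=\min(s,N)$, $L=N+s_0$ and $D=d^{\lfloor LN/s_0\rfloor+1}$. Let $\xi_0=\hat x(0)$ and $\xi_i=\delta(i-1)$ for $1\le i<L$. Then $\xi_i$ has degree at most $d^i$ in $x(0)$.

There are $D^L$ monomials in $\xi$ with all exponents below $D$. As polynomials in $x(0)$, they have degree less than $Dd^L$, so they span a space of dimension at most $(Dd^L)^N<D^L$. Order them lexicographically and take the first one that depends linearly on its predecessors. This gives an identity $R=0$ with at most

$$(Dd^L)^N+1\le d^{\,N^3/s+4N^2+N}+1\le d^{\,N^3/s+5N^2}$$

terms.

Let $\xi_i$ be the last variable occurring in $R$. For almost every system, $\delta$ depends on $\tilde x$, so $\xi_0,\xi_1$ are algebraically independent and $i\ge2$. The derivative $\partial R/\partial\xi_i$ is a nontrivial combination of the independent predecessors, so it is nonzero as a function of $x(0)$. Shift time forward by $p+2-i\ge0$ steps. The derivative remains nonzero, since the Jacobian determinant of $P$ is not identically zero for almost every system. ∎

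**Corollary 6.2.** *For $Q=1$, $N\ge9$ and almost every system,*

$$S(p)=d^{\,\Theta\left(N^2+N^3/(p+3-N)\right)}\qquad\text{for all }p\ge N-2,$$

*with absolute implied constants.*

### 6.2. Rational closures

An implicit closure may leave a choice of branch. The next result gives an explicit formula, valid wherever its denominator is nonzero, for any $Q$.

**Theorem 6.3.** *Let $r=\lceil N/Q\rceil$. For almost every system, each component has a rational exact closure with memory $2r-2$ and at most $(7Nd^{3r})^N$ monomials.*

*Proof.* Give weight $d^n$ to each component of $y(n)$. Let $V_W$ be the space of functions of $x(0)$ obtained from polynomials of weight at most $W$ in $y(0),\dots,y(2r-1)$. Its elements have degree at most $W$. By (2.1), it is also spanned by the monomials of weight at most $W$ in $\hat x(0),\delta(0),\dots,\delta(2r-2)$, where $\delta(n)$ has weight $d^{n+1}$.

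Put $\kappa=Nd^{3r-2}$ and $W=4N\kappa$. We claim that almost every system satisfies

$$\dim V_{W+\kappa}\ge\binom{W+N}{N}=:C.\tag{6.1}$$

This is a rank condition on a matrix that is polynomial in the coefficients, so one example suffices.

Divide the states into $Q$ blocks of size at most $r$, each beginning with a resolved state. On a block $x_1,\dots,x_\rho$, set $x_{\rho+1}=0$ and

$$x_1^+=x_1^d+x_2+\varepsilon\sum_{l=1}^\rho2^lx_l^d,\qquad x_i^+=x_i^d+x_{i+1}\quad(2\le i\le\rho).$$

For a sequence $a$, let $(\mathcal Da)(n)=a(n+1)-a(n)^d$. With $y=x_1$, the expression $(\mathcal D^iy)(n)$ has weight at most $d^{n+i}$. By induction,

$$(\mathcal D^iy)(n)=x_{i+1}(n)+\varepsilon\,e_i(n),\qquad1\le i\le\rho,$$

where $e_i(n)$ is polynomial in $x(0)$ and $\varepsilon$. At $\varepsilon=0$,

$$e_1(n)=\sum_l2^lx_l(n)^d,\qquad e_{i+1}(n)=e_i(n+1)-d\,x_{i+1}(n)^{d-1}e_i(n).$$

Since $(d-1)d^n+d^{n+i}<d^{n+i+1}$, the leading form of $e_\rho(n)$ at $\varepsilon=0$ is $\sum_l2^lx_l(0)^{d^{n+\rho}}$.

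These forms, for $0\le n<\rho$, have no common nonzero root. If they had one, they would have an algebraic one. Extend the 2-adic valuation to its coordinates, and consider the distinct lines $X\mapsto l+X\operatorname{val}(x_l)$ for $x_l\ne0$. The $n$th equation forces their minimum to be attained twice at $X=d^{n+\rho}$. This gives $\rho$ corners, whereas the minimum of at most $\rho$ lines has at most $\rho-1$.

Collect the $N$ polynomials $e_\rho(n)$ from all blocks into a vector $e$. Macaulay's theorem [12] states that if $N$ forms in $N$ variables, of degrees $D_i$, have no common nonzero root, then their ideal contains every form of degree greater than $\sum_i(D_i-1)$. By induction on degree, at $\varepsilon=0$ every polynomial of degree at most $W$ is a combination of products $x(0)^\alpha e^\gamma$ of degree at most $W$ with $|\alpha|\le Nd^{2r-1}$.

Select $C$ independent products. In each, replace $x_i(0)$ by $(\mathcal D^{i-1}y)(0)$, which has weight at most $d^{r-1}$, and write $e_\rho(n)=(\mathcal D^\rho y)(n)/\varepsilon$. For small $\varepsilon\ne0$, the products remain independent and belong to $V_{W+\kappa}$. This proves (6.1).

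Now take a system satisfying (6.1), and let $g=\delta_j(2r-1)$. If $g=0$ identically, this is already a closure. Otherwise $\deg g\le d^{2r}\le\kappa$, because $r\ge2$. The spaces $V_{W+\kappa}$ and $gV_{W+\kappa}$ each have dimension at least $C$, and both lie in a space of dimension

$$\binom{W+2\kappa+N}{N}\le\Big(1+\frac1{2N}\Big)^NC<2C.$$

They intersect nontrivially, so $bg=a$ for some $a,b\in V_{W+\kappa}$ with $b\ne0$. Expand $a$ and $b$ in a basis of monomials in $\hat x(0)$ and the delayed closure terms. The total number of terms is at most $4C\le4(14\kappa)^N\le(7Nd^{3r})^N$. ∎

For $N-Q\ge8$ and $Q\le N/\log_2N$, Theorems 4.3 and 6.3 give $\min_pS(p)=d^{\Theta(N^2/Q)}$ for almost every system. The same holds if only rational closures are admitted.

## 7. Conclusion

The sparsity of exact closures for dual linear systems does not extend to almost any larger polynomial model considered here. For fixed $Q$, almost every system with linear closure needs exponentially many terms in $N$. Almost every unrestricted system needs $d^{\Theta(N^2)}$ terms at the best memory length. System (4.5) shows that a sparse full order model does not prevent this growth.

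For one resolved state, compact memory and sparsity are competing objectives. Almost every system needs $d^{\Theta(N^3)}$ terms at the shortest possible memory, and roughly doubling that memory reduces the count to $d^{\Theta(N^2)}$. Further delays can change only the constant in the exponent.

The constants have not been optimized. The upper bounds concern rational and implicit closures, and no matching bound is proved for closures that are polynomial in the past. The results also leave open the size of exact closures for particular structured models, such as Galerkin truncations of fluid equations. They place no restriction on approximate closures, which are the usual aim of memory-based model reduction [9, 10].

## References

[1] M. Agrawal, C. Saha and N. Saxena, Quasi-polynomial hitting-set for set-depth-Δ formulas, STOC 2013.

[2] S. Aubry and G. Abramovici, Chaotic trajectories in the standard map. The concept of anti-integrability, *Physica D* 43 (1990).

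[3] B. Bollobás, On generalized graphs, *Acta Math. Acad. Sci. Hungar.* 16 (1965).

[4] S. L. Brunton, J. L. Proctor and J. N. Kutz, Discovering governing equations from data by sparse identification of nonlinear dynamical systems, *Proc. Natl. Acad. Sci. USA* 113 (2016).

[5] L. Clemente, M. Donten-Bury, F. Mazowiecki and M. Pilipczuk, On rational recursive sequences, arXiv:2210.01635.

[6] C. de Boor and A. Ron, On multivariate polynomial interpolation, *Constr. Approx.* 6 (1990).

[7] J. Draisma, T. Kahle and F. Wiersig, No short polynomials vanish on bounded rank matrices, *Bull. Lond. Math. Soc.* 55 (2023).

[8] M. A. Forbes, S. Ghosh and N. Saxena, Towards blackbox identity testing of log-variate circuits, ICALP 2018.

[9] A. Gupta and P. F. J. Lermusiaux, Neural closure models for dynamical systems, arXiv:2012.13869.

[10] D. Kondrashov, M. D. Chekroun and M. Ghil, Data-driven non-Markovian closure models, arXiv:1411.4700.

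[11] S. Izumi, Spaces of polynomial functions of bounded degrees on an embedded manifold and their duals, *Ann. Polon. Math.* 113 (2015).

[12] F. S. Macaulay, *The Algebraic Theory of Modular Systems*, Cambridge University Press, 1916.

[13] X. Liu and D. Xiu, Predictability of observables of dynamical systems, arXiv:2603.20641.

[14] N. M. Mangan, S. L. Brunton, J. L. Proctor and J. N. Kutz, Inferring biological networks by sparse identification of nonlinear dynamics, *IEEE Trans. Mol. Biol. Multi-Scale Commun.* 2 (2016).

[15] Y. Mukhina and G. Pogudin, Projecting dynamical systems via a support bound, preprint, 2025.

[16] N. Nisan and A. Wigderson, Lower bounds on arithmetic circuits via partial derivatives, *Comput. Complexity* 6 (1996/97).

[17] S. Pan and K. Duraisamy, Data-driven discovery of closure models, *SIAM J. Appl. Dyn. Syst.* 17 (2018), arXiv:1803.09318.

[18] S. Pan and K. Duraisamy, On the structure of time-delay embedding in linear models of non-linear dynamical systems, arXiv:1902.05198.
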